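\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[2]{\medskip\noindent$\bullet$ \textbf{Step #1.} #2\smallskip}

\title[Exact controllability with arbitrarily small controls]{Coupled quadratic Schr\"odinger equations: Exact controllability with arbitrarily small controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

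\begin{document}

\begin{abstract}
We consider the quadratic Schr\"odinger system of second-harmonic generation on an interval, with a Kirchhoff coupling at one end and a single Dirichlet control at the other. We assume that the dispersion coefficients are positive and that the one of the fundamental wave is more than twice that of the harmonic. We prove that any state in $L^2\times L^2$ can be steered exactly to any other, in any prescribed time, by a real-valued control of arbitrarily small amplitude. The control can even be taken arbitrarily small in the H\"older space $C^{1/4}$, and the exponent $1/4$ is optimal. In the proof, the Kirchhoff condition converts a weak resonant signal into a point force of any size, and four-wave mixing converts this point force into a distributed force in both equations.
\end{abstract}
\maketitle

\section{Introduction}

A light wave $u$ and its second harmonic $v$ in a quadratic medium are described by the system
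\begin{equation}\label{sys}
\begin{cases}
iu_t+\gamma_1u_{xx}-\alpha_1u+\bar uv=0,\\
i\sigma v_t+\gamma_2v_{xx}-\alpha_2v+\frac a2u^2=0.
\end{cases}
\end{equation}
Its Cauchy problem on the whole space has been studied in \cite{HOT,Barbosa,CD}. The theory depends on the ratio $\kappa=\sigma\gamma_1/\gamma_2$ of the two dispersion coefficients. When $\kappa>2$, three waves of high frequency cannot interact resonantly.

The control theory of \eqref{sys} was started by Bhandari, Capistrano-Filho, Majumdar and Tanaka \cite{BCMT}. They coupled $u$ and $v$ by a Kirchhoff condition and proved, for $\kappa>3$, that one boundary control gives null controllability and rapid stabilization of the \emph{linearized} system. They left the well-posedness and the control of the nonlinear system open, because of a lack of regularity. We show that the nonlinear system has a control property that its linearization cannot have: every transfer between two states, however fast, can be made at arbitrarily small cost.

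\subsection{Problem setting}
Let $\Omega=(0,1)$ and $Q_T=(0,T)\times\Omega$. We study \eqref{sys} in $Q_T$ with the boundary conditions of \cite{BCMT}. At the junction $x=1$ these are
\begin{equation}\label{kir}
u(t,1)=v(t,1),\qquad \gamma_1u_x(t,1)+\frac{\gamma_2}{\sigma}v_x(t,1)+\alpha u(t,1)=0,
\end{equation}
and at $x=0$ a control $h$ acts on one component:
\begin{equation}\label{con}
\text{either }\ (u,v)(t,0)=(h(t),0)\qquad\text{or}\qquad (u,v)(t,0)=(0,h(t)).
\end{equation}
Everything below holds for both choices in \eqref{con}. Throughout the article we assume
\begin{equation}\label{hyp}
\sigma,\gamma_1,\gamma_2,\alpha_1,\alpha_2,\alpha>0,\qquad a\in\mathbb R\setminus\{0\},\qquad \kappa=\frac{\sigma\gamma_1}{\gamma_2}>2.
\end{equation}
This contains all the parameters treated in \cite{BCMT}.

For the linearized system, a control of size $\varepsilon$ in $L^2(0,T)$ moves the final state by $O(\varepsilon)$ in the dual of the energy space. An actuator of limited amplitude can therefore do little in a given time. We ask whether the nonlinearity removes this limitation.

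\medskip
\noindent\textbf{Problem $\mc A$:} Given two states, a time $T>0$ and a bound $\varepsilon>0$, is there a control with $|h(t)|\le\varepsilon$ that steers \eqref{sys}--\eqref{con} from the first state to the second in time $T$?

\medskip
\noindent\textbf{Problem $\mc B$:} If so, in which norms can the control be made arbitrarily small?

\subsection{Literature review}

\subsubsection{Control of Schr\"odinger equations}
For the linear equation on an interval, the cost of boundary control in time $T$ grows like $e^{c/T}$ as $T\to0$, see \cite{Miller}. For the cubic equation in one dimension, local exact controllability is proved in \cite{RZ} and global controllability in large time in \cite{Laurent}. Niu and Xiang \cite{NX} recently obtained global exact controllability in arbitrarily small time on the circle, with a localized internal control that injects large high-frequency wave packets. Small-time global results with bilinear controls are given in \cite{Ner,BDR}. These small-time global results put no bound on the size of the control. We know of no earlier global exact controllability result for a semilinear Schr\"odinger system in which the time and the uniform norm of the control are both arbitrarily small.

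\subsubsection{Coupled systems}
Boundary control through a Kirchhoff coupling is studied in \cite{BBH} for linear parabolic systems and in \cite{BCMT} for linear Schr\"odinger systems. There the junction passes the control from one component to the other. Here it also produces a nonlinear effect.

\subsubsection{Interactions of high frequencies}
The use of fast oscillations and of the nonlinearity to generate new forces is the idea of the Agrachev--Sarychev method \cite{AS,Sar}, developed for distributed controls. Auxiliary trajectories that start and end at zero come from Coron's return method \cite{Coron}, and \cite{NX} uses high-frequency ones. Transfer from high to low frequencies is also a classical cause of ill-posedness \cite{BT}. In particular, Christ \cite{Christ} imitates a low-frequency force by a high-frequency force that is small in a weak norm. Beauchard and Marbach \cite[Section 6.10]{BM} observed a link between ill-posedness and cheap controls. They construct a parabolic system in which infinitely many directions are controlled at a cost, in a negative Sobolev norm, that stays bounded as $T\to0$. Our proof draws on all of these ideas.

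\subsection{Main results and further comments}
Write $U=(u,v)$. Let $\mc H^s$ be the Sobolev scale of the linearized system, defined in Section \ref{tools}. Thus $\mc H^0=[L^2(\Omega)]^2$, and $\mc H^{1}$, $\mc H^{-1}$ are the spaces $\mc H$, $\mc H'$ of \cite{BCMT}. Solutions are understood as in Definition \ref{defsol}. Our first result answers Problem $\mc A$.

\begin{theorem}\label{main}
Assume \eqref{hyp}. Let $T>0$, $\varepsilon>0$ and $U_0,U_T\in[L^2(\Omega)]^2$. There is a real-valued control $h\in H^{1/2}(0,T)$, compactly supported in $(0,T)$, with
\[
\|h\|_{C^{1/4}}:=\sup_t|h(t)|+\sup_{t\ne t'}\frac{|h(t)-h(t')|}{|t-t'|^{1/4}}<\varepsilon,
\]
such that \eqref{sys}--\eqref{con} has a unique solution $U\in C([0,T];[L^2(\Omega)]^2)$ with $U(0)=U_0$, and this solution satisfies $U(T)=U_T$.

Moreover, given any path $\Gamma\in L^2(0,T;\mc H^{-1})$, the control can be chosen so that also $\|U-\Gamma\|_{L^2(0,T;\mc H^{-1})}<\varepsilon$.
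\end{theorem}

The second result shows that the exponent cannot be increased.

\begin{theorem}\label{sharp}
Assume \eqref{hyp} and let $\rho>1/4$. Let $U_0\in[L^2(\Omega)]^2$ be such that the solution $U^*$ with $h=0$ exists on $[0,T]$, for instance $U_0=0$. For every $U_T\in[L^2(\Omega)]^2$ different from $U^*(T)$ there is $c>0$ such that each control $h\in H^\rho(0,T)$ steering $U_0$ to $U_T$ in time $T$ satisfies $\|h\|_{H^\rho}\ge c$. The same holds with $C^\rho$ in place of $H^\rho$.
\end{theorem}

Hence the cost of reaching a nonzero state from rest, measured in $C^\rho$, is zero if and only if $\rho\le1/4$. This answers Problem $\mc B$ in the H\"older scale.

\begin{remark}
We add some comments on these results.
\begin{itemize}
\item The numbers $T$ and $\varepsilon$ and the sizes of $U_0$ and $U_T$ are independent of each other. No conservation law is used, and in Theorem \ref{main} the uncontrolled solution need not exist up to time $T$.
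\item The controls lie in $H^{1/2}$, a class for which the system is well posed in $L^2$. They are not small in that class, and the solution is large in $L^2$ at intermediate times.
\item We prove local well-posedness in $\mc H^s$, with controls in $H^{(1+s)/2}$, for $-1/2<s\le0$. By Theorem \ref{main}, continuous dependence fails for $s<-1/2$. This includes the setting $s=-1$ of \cite{BCMT}, so the lack of regularity noted there is a real obstruction.
\item The mechanism has two stages. A control of size $k^{-1/2}$, tuned to an eigenvalue $k^2$, raises the corresponding mode to size $k^{1/2}$. The product $\bar uv$ then has size $k$ and oscillates in $x$. Because of \eqref{kir}, its weak limit can be a Dirac mass at $x=1$ of either sign. We thus gain a real point force of unlimited size. With this force we excite three waves of size $K^{2/3}$ and wave numbers of order $K$, where $1\ll K\ll k$. Their cubic interaction is a slowly varying force in the interior of $\Omega$.
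\end{itemize}
\end{remark}

\subsection{Structure of the article}
Theorem \ref{main} is proved in Section \ref{sec2} and Theorem \ref{sharp} in Section \ref{sec3}. Section \ref{sec4} lists open questions. The tools stated in Section \ref{tools} are proved in two appendices. Appendix \ref{appA} contains the spectral and well-posedness results, and Appendix \ref{appB} contains the bilinear estimates.

\section{Boundary controllability}\label{sec2}

\subsection{Notation and tools}\label{tools}
The components of a pair $\phi$ are denoted by $\phi^w$, $w\in\{u,v\}$. We write $\jb\tau=(1+\tau^2)^{1/2}$ and
\[
\nu_u=\gamma_1,\quad \nu_v=\frac{\gamma_2}\sigma,\quad\theta_u=\alpha_1,\quad\theta_v=\frac{\alpha_2}\sigma,\quad \ell_w=\nu_w^{-1/2},\quad a_0=\frac a{2\sigma}.
\]
Then $\kappa=\nu_u/\nu_v=\ell_v^2/\ell_u^2$. System \eqref{sys} reads $iU_t-LU+N(U)=0$, where $N(U)=N(U,U)$ and
\[
(LU)^w=-\nu_wU^w_{xx}+\theta_wU^w,\qquad N(U,V)=\Big(\tfrac12\big(\overline{U^u}V^v+\overline{V^u}U^v\big),\ a_0U^uV^u\Big).
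\]
The form $N$ is symmetric and bilinear over $\mathbb R$. Differentiability is always meant over $\mathbb R$.

Let $B_0\phi$ be the value at $x=0$ of the controlled component and $B_1\phi$ that of the other component. Put
\[
B_2\phi=\phi^u(1)-\phi^v(1),\qquad B_3\phi=\nu_u\phi^u_x(1)+\nu_v\phi^v_x(1)+\alpha\phi^u(1).
\]
Let $\mc L$ be the operator $L$ on $\{\phi\in[H^2(\Omega)]^2: B_0\phi=\dots=B_3\phi=0\}$. It is self-adjoint and positive in $[L^2(\Omega)]^2$, with compact resolvent. Let $\lambda_n=\mu_n^2$, $n\geq 1$, be its eigenvalues in increasing order, with real orthonormal eigenfunctions $e_n$. We set $\phi_n=\int_\Omega\phi\cdot e_n\,dx$ and $\|\phi\|_{\mc H^s}^2=\sum\lambda_n^s|\phi_n|^2$. Let $\beta_n=\nu_w(e_n^w)'(0)$, where $w$ is the controlled component. Two integrations by parts give
\begin{equation}\label{green}
(L\phi)_n=\lambda_n\phi_n-\beta_nB_0\phi-e_n^u(1)B_3\phi\qquad\text{if } B_1\phi=B_2\phi=0.
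\end{equation}
This leads to the usual definition by transposition, written on eigenfunctions.

\begin{definition}\label{defsol}
A solution of \eqref{sys}--\eqref{con} is a function $U\in C([0,T];\mc H^0)$ such that
\begin{equation}\label{modal}
i\dot U_n-\lambda_nU_n+N(U)_n+\beta_nh=0\quad\text{in }\mc D'(0,T),\qquad n\ge1 .
\end{equation}
\end{definition}

The coefficients $N(U)_n$ make sense because $N(U(t))$ is integrable. For $\omega\in\mathbb R$, define the wave numbers
\[
\zeta_w(\omega)=\ell_w\sqrt{\omega-\theta_w}\ \in[0,\infty)\cup i(0,\infty).
\]

\begin{definition}
A \emph{profile} of frequency $\omega$ and size at most $A$ is a pair of the form
\[
\phi^w(x)=p_w(x)e^{i\zeta_w(\omega)x}+q_w(x)e^{i\zeta_w(\omega)(1-x)},\qquad \|p_w\|_{C^1},\|q_w\|_{C^1}\le A.
\]
It is \emph{free} if $p_w,q_w$ are constants, in which case $L\phi=\omega\phi$. A \emph{wave} is a function $g(t)e^{-i\omega t}\phi(x)$, where $\phi$ is a profile of frequency $\omega$ and the \emph{envelope} $g$ belongs to $C_c^\infty(0,T)$. Its size is that of $\phi$, and it is free if $\phi$ is.
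\end{definition}

Note that every $C^1$ pair is a profile of frequency $0$, of some finite size.

\begin{lemma}\label{spec}
\textup{(i)} We have $\mu_n\asymp n$, $\inf_n(\mu_{n+1}-\mu_n)>0$ and $|\beta_n|\asymp n$. Each $e_n$ is a profile of frequency $\lambda_n$ and size $O(1)$. For large $n$,
\[
e_n=\big(p_n\sin(\zeta_u(\lambda_n)x),\ q_n\sin(\zeta_v(\lambda_n)x)\big),\qquad |p_n|\asymp|q_n|\asymp1.
\]
\textup{(ii)} The sequence $\mu_n\int_\Omega e_n^ue_n^v\,dx$ has a finite limit point $c_+>0$ and a finite limit point $c_-<0$.
\end{lemma}

By (i), $|\lambda_n-\tau|\gtrsim|n-n_0|^2$ if $\lambda_{n_0}$ is the eigenvalue closest to $\tau$. Hence, for $1/4<b<1/2$ and uniformly in $\tau\in\mathbb R$,
\begin{equation}\label{sums}
\sum_{n}\jb{\lambda_n-\tau}^{-2b}\lesssim1,\qquad \sum_{n\le R}\jb{\lambda_n-\tau}^{-b}\lesssim R^{1-2b}.
\end{equation}

\begin{lemma}\label{bvp}
Let $\eta>0$, $d\in\mathbb C^4$ and $|d|_\omega=|d_0|+|d_1|+|d_2|+\jb\omega^{-1/2}|d_3|$.

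\textup{(i)} Suppose that $\omega\le0$, or that $\omega$ is large and $\dist(\sqrt\omega,\{\mu_n\})\ge\eta$. Then there is a free profile $\phi$ of frequency $\omega$ and size at most $C_\eta|d|_\omega$ with $B_j\phi=d_j$ for $j=0,1,2,3$.

\textup{(ii)} For every large $\omega>0$ there is a free profile $\phi$ of frequency $\omega$ and size at most $C|d|_\omega$ with $B_j\phi=d_j$ for $j=1,2,3$.
\end{lemma}

We use spaces of Bourgain type \cite{Bourgain}. For $|b|<1/2$, let $X^{s,b}$ consist of the series $\sum V_n(t)e_n$, with $V_n$ supported in $[0,T]$, such that
\[
\|V\|_{X^{s,b}}^2=\sum_n n^{2s}\|e^{i\lambda_nt}V_n\|_{H^b(\mathbb R)}^2<\infty .
\]
The dual of $X^{s,b}$ is $X^{-s,-b}$. We call $(s,b)$ \emph{admissible} if
\[
-\tfrac12<s\le0,\qquad \tfrac12+|s|<2b<1 .
\]
The pair $(0,2/5)$ is admissible. We abbreviate $X=X^{0,2/5}$ and $X'=X^{0,-2/5}$, so that $X\subset[L^2(Q_T)]^2\subset X'$ densely. Let $\delta=\sum e_n^u(1)e_n$ be the Dirac mass at the junction. By \eqref{sums}, $\|g(t)\delta\|_{X'}\lesssim\|g\|_{L^2(0,T)}$.

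\begin{lemma}[Key lemma]\label{key}
\textup{(i)} If $(s,b)$ is admissible, then $\|N(U,V)\|_{X^{s,-b}}\lesssim\|U\|_{X^{s,b}}\|V\|_{X^{s,b}}$.

\textup{(ii)} Let $P,P'$ be waves of size at most $1$ and frequencies $\omega,\omega'$. With constants that depend on the envelopes but not on the frequencies or the profiles,
\[
\|N(P,V)\|_{X'}\lesssim\jb\omega^{-3/8}\|V\|_X,\qquad \|N(P,P')\|_{X'}\lesssim\jb\omega^{-3/8},\qquad \|P\|_{L^2(0,T;\mc H^{-1})}\lesssim\jb\omega^{-1/2}.
\]
\end{lemma}

For admissible $(s,b)$, let $\mc M$ be the Banach space of bounded real-linear operators $X^{s,b}\to X^{s,-b}$ that commute with multiplication by indicator functions of time intervals.

\begin{proposition}\label{forced}
Let $(s,b)$ be admissible and $(V_0,\mc A,F)\in\mc H^s\times\mc M\times X^{s,-b}$. The problem
\begin{equation}\label{eqV}
iV_t-\mc LV+N(V)+\mc AV+F=0,\qquad V(0)=V_0,
\end{equation}
has at most one solution in $X^{s,b}$, and it has one on a short time interval. The set of triples for which the solution exists on $[0,T]$ is open. On this set the solution is a $C^1$ function of the triple, with values in $X^{s,b}\cap C([0,T];\mc H^s)$.
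\end{proposition}

\begin{proposition}\label{wp}
There is a linear operator $\mc D$, bounded from $H^\rho(0,T)$ to $C([0,T];\mc H^0)$ for each $\rho\in(1/4,1/2]$, with the following properties.

\textup{(i)} Let $(s,b)$ be admissible and $(U_0,h)\in\mc H^s\times H^{(1+s)/2}(0,T)$. Then \eqref{modal} with $U(0)=U_0$ has at most one solution in $\mc Dh+X^{s,b}$, and it has one on a short time interval. The set of pairs $(U_0,h)$ for which the solution exists on $[0,T]$ is open, and on it $(U_0,h)\mapsto U\in C([0,T];\mc H^s)$ is $C^1$.

\textup{(ii)} For each $\rho\in(1/4,1/2]$ there is an admissible pair with $(1+s)/2\le\rho$ such that every solution in the sense of Definition \ref{defsol} with $h\in H^\rho(0,T)$ lies in $\mc Dh+X^{s,b}$. In particular, such a solution is determined by $U(0)$ and $h$.
\end{proposition}

The relation between $s$ and the regularity of $h$ is the one found in \cite{BSZ} for a scalar equation on an interval.

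\subsection{Oscillating approximate solutions}
Let $\mc Z$ be the space of finite sums $Z=\sum g(t)\psi(x)$, with $g\in C_c^\infty(0,T)$ and $\psi\in[C^\infty(\overline\Omega)]^2$, such that $B_1Z=B_2Z=0$. For $Z\in\mc Z$ put
\begin{gather*}
\mc R(Z)=iZ_t-LZ+N(Z),\qquad F_Z=\mc R(Z)-(B_3Z)\delta,\\
[Z]=\|N(Z,\cdot)\|_{X\to X'}+\|Z\|_{L^2(0,T;\mc H^{-1})}.
\end{gather*}
By \eqref{green}, $U=Z+S$ satisfies \eqref{modal} with $h=B_0Z$ exactly when
\begin{equation}\label{eqS}
iS_t-\mc LS+N(S)+2N(Z,S)+F_Z=0 .
\end{equation}
Also $U=S$ at $t=0$ and at $t=T$. So, when $[Z]$ is small, the control $B_0Z$ acts like the distributed force $F_Z$. The main step of the article is that every force can be approximated in this way with a small control.

\begin{theorem}\label{force}
For all $F\in X'$ and $\varepsilon>0$ there is $Z\in\mc Z$ such that $B_0Z$ is real and
\[
\|B_0Z\|_{C^{1/4}}+[Z]+\|F_Z-F\|_{X'}<\varepsilon .
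\]
\end{theorem}

Below, $k$ tends to infinity along a sequence of real numbers. We call a sequence $(Z_k)$ in $\mc Z$ \emph{transparent} if
\[
[Z_k]\to0\qquad\text{and}\qquad N(Z_k,\Psi)\to0\ \text{ in }X'\ \text{ for each fixed }\Psi\in\mc Z .
\]

Both stages of the proof use the following construction. Let $P$ be a sum of a fixed number of free waves with fixed envelopes, frequencies $|\omega|\asymp k^2$ and size $O(A)$, where $A\le k^{2/3}$. We add three corrections to $P$.

\smallskip
\noindent\emph{The correction $P^\sharp$.} To each wave $ge^{-i\omega t}\phi$ of $P$ associate the wave $ig'e^{-i\omega t}\psi$, where
\[
\psi^w=\frac{i}{2\nu_w\zeta_w}\big(p_w\,x\,e^{i\zeta_wx}+q_w\,(1-x)\,e^{i\zeta_w(1-x)}\big),\qquad\text{so that}\quad (L-\omega)\psi=\phi .
\]
Let $P^\sharp$ be the sum of these waves. Then $(i\partial_t-L)(P+P^\sharp)=-\sum g''e^{-i\omega t}\psi$. Each $\psi$ has size $O(A/k)$, and its boundary data $d_j=B_j\psi$ satisfy $|d|_\omega=O(A/k)$.

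\smallskip
\noindent\emph{The correction $W$.} Expand the component $N(P)^w$ into terms $G(t)e^{-i\tau t}E(x)$. Here $G$ is a product of two envelopes, one of them possibly conjugated, and $E$ is a constant times a product of two exponentials. Thus $|E|\lesssim A^2$ and $E'=i\zeta E$ with $\zeta=z_1+z_2$, where each $z_j$ is real or purely imaginary and $|z_j|\asymp k$. We claim that, for large $k$,
\begin{equation}\label{div}
D:=\nu_w\zeta^2+\theta_w-\tau\qquad\text{satisfies}\qquad |D|\gtrsim k^2 .
\end{equation}
If one $z_j$ is real and the other imaginary, then $|\operatorname{Im}D|\asymp k^2$. Otherwise we use the quadratic form $q(y,z)=\nu_u(y^2+z^2)-\nu_v(y+z)^2$, which is positive definite on $\mathbb R^2$ since $\kappa>2$. For a term of $u^2$ we have $\tau=\nu_u(z_1^2+z_2^2)+O(1)$, so $D=-q(z_1,z_2)+O(1)$. For a term of $\bar uv$ we have $\tau=\nu_vz_2^2-\nu_uz_1^2+O(1)$, so $D=q(\zeta,-z_1)+O(1)$. This proves \eqref{div}.

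Let $W$ be obtained from $N(P)$ by dividing each term by its $D$. Then, uniformly on $Q_T$,
\begin{equation}\label{W}
|W|+k^{-1}|W_x|+|(i\partial_t-L)W+N(P)|\lesssim A^2k^{-2},
\end{equation}
and the first two bounds hold term by term.

\smallskip
\noindent\emph{The correction $Y$.} This is a sum of a fixed number of free waves with fixed envelopes, arbitrary frequencies and size $o(1)$. We will choose it by Lemma \ref{bvp} to adjust the boundary values.

\begin{lemma}\label{approx}
Suppose that $Z_k=P+P^\sharp+W+Y$ belongs to $\mc Z$. Then $(Z_k)$ is transparent and
\[
\mc R(Z_k)-2N(P,W)\to0\quad\text{in }X'.
\]
\end{lemma}

\begin{proof}
The difference $Z_k-P$ tends to zero uniformly, and $Ak^{-3/4}\to0$. Transparency follows from Lemma \ref{key}(ii), since each $\Psi\in\mc Z$ is a finite sum of waves of frequency $0$. Next,
\[
\mc R(Z_k)-2N(P,W)=\big((i\partial_t-L)Z_k+N(P)\big)+N(Z_k-P)+2N(P,P^\sharp+Y).
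\]
The first two terms tend to zero uniformly. The last one tends to zero in $X'$ by Lemma \ref{key}(ii).
\end{proof}

\subsection{From a small control to a force at the junction}

\begin{lemma}\label{point}
There is $C_0>0$ with the following property. For each real $g\in C_c^\infty(0,T)$ and each sign, there is a transparent sequence $(Z_k)$ such that $F_{Z_k}\to c_\pm g^2\delta$ in $X'$, the function $h_k=B_0Z_k$ is real, and
\begin{equation}\label{hk}
\|h_k\|_\infty+k^{-2}\|h_k'\|_\infty\le C_0\|g\|_{C^1}k^{-1/2}\qquad\text{for large }k.
\end{equation}
\end{lemma}

\begin{proof}
Let $k=\mu_n$ run through a subsequence along which $k\int_\Omega e_n^ue_n^v\,dx\to c_\pm$. Take
\[
P=k^{1/2}g(t)e^{-ik^2t}e_n,\qquad A=k^{1/2}.
\]
Then $W=g^2(w_0,\,e^{-2ik^2t}w_2)$, where $w_0,w_2$ are functions of $x$ that do not depend on $g$. By \eqref{W}, they are $O(1/k)$ and their derivatives are $O(1)$.

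We build $Y$ from three groups of free waves.
\begin{itemize}
\item By Lemma \ref{bvp}(ii) at the frequencies $k^2$ and $2k^2$, we cancel the values of $B_1,B_2,B_3$ on $P^\sharp$ and on $(0,g^2e^{-2ik^2t}w_2)$. This takes waves of size $O(k^{-1/2})$ and $O(k^{-1})$. The value of $B_0$ on the sum of these four terms is
\[
\tilde h_k=d_k\,k^{-1/2}g'e^{-ik^2t}+d_k'\,k^{-1}g^2e^{-2ik^2t},
\]
where $d_k,d'_k$ are bounded and independent of $g$.
\item By Lemma \ref{bvp}(i) at the frequencies $-k^2$ and $-2k^2$, we add waves of size $O(k^{-1/2})$ with $B_1=B_2=B_3=0$ whose total value of $B_0$ is the complex conjugate of $\tilde h_k$.
\item By Lemma \ref{bvp}(i) at frequency $0$, with $d_3=0$, we cancel the values of $B_0,B_1,B_2$ on $(g^2w_0,0)$. This takes a wave of size $O(1/k)$.
\end{itemize}
Then $Z_k\in\mc Z$ and $h_k=2\re\tilde h_k$, which gives \eqref{hk}. Since $N(P,W)=O(k^{-1/2})$ uniformly, Lemma \ref{approx} shows that $(Z_k)$ is transparent and that $\mc R(Z_k)\to0$ in $X'$.

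Finally, $B_3Z_k=g^2(\nu_uw_0'(1)+\alpha w_0(1))$. By construction $-\nu_uw_0''+\theta_uw_0=ke_n^ue_n^v$. Also $w_0$ is a combination of the functions $\cos((\zeta_v\pm\zeta_u)x)$, so $w_0'(0)=0$. Integrating the equation over $\Omega$, we get
\[
-B_3Z_k=g^2\Big(k\int_\Omega e_n^ue_n^v\,dx+O(1/k)\Big)\to c_\pm g^2 .\qedhere
\]
\end{proof}

\subsection{From a force at the junction to distributed forces}

\begin{lemma}\label{bulk}
There is a set $\mc F\subset\mc H^0$ with dense linear span and the following property. For all $f\in\mc F$ and $G\in C_c^\infty((0,T);\mathbb C)$, there is a transparent sequence $(Z_k)$ such that $B_0Z_k=0$, the function $B_3Z_k$ is real, and $\mc R(Z_k)\to G(t)f(x)$ in $X'$.
\end{lemma}

\begin{proof}
Let $r=\sqrt\kappa=\ell_v/\ell_u$ and
\[
(m_1,m_2,m_3)=(2r,\ r^2-1,\ r^2+1),\qquad\text{so that}\quad m_1^2+m_2^2=m_3^2 .
\]
Fix $\xi$ with $0<\xi<\xi_0:=\pi/(m_1(\ell_v-\ell_u))$.

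\step1{Choice of the frequencies.}

Set
\[
\omega_1=m_1^2k^2+2m_1m_2\xi k,\qquad \omega_2=m_2^2k^2-2m_1m_2\xi k,\qquad\omega_3=\omega_1+\omega_2=m_3^2k^2 .
\]
Then $\zeta_w(\omega_j)=\ell_wk_j+O(1/k)$, where
\[
k_1=m_1k+m_2\xi,\qquad k_2=m_2k-m_1\xi,\qquad k_3=m_3k .
\]
Let $\mc T$ be the set of polynomials $\tau(k)=n_1\omega_1+n_2\omega_2$ with integers $|n_1|,|n_2|\le3$, not both zero. The coefficients of $k^2$ and $k$ are $n_1m_1^2+n_2m_2^2$ and $2m_1m_2\xi(n_1-n_2)$. They cannot both vanish, so $|\tau(k)|\gtrsim k$ for large $k$.

For $\eta>0$, let $\mc K_\eta$ be the set of $k$ such that $\dist(\sqrt{\tau(k)},\{\mu_n\})\ge\eta$ for each $\tau\in\mc T$ with $\tau(k)>0$. If $\tau\to+\infty$, then $\sqrt\tau$ maps $[K,2K]$ onto an interval whose length tends to infinity with $K$, and its derivative varies on $[K,2K]$ by a bounded factor. Since the $\mu_n$ are separated, there is $C$ independent of $\eta$ such that
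\begin{equation}\label{dens}
|[K,2K]\setminus\mc K_\eta|\le C\eta K\qquad\text{for large }K.
\end{equation}
In Steps 2 and 3, $k\to\infty$ within a fixed set $\mc K_\eta$.

\step2{Construction of $Z_k$.}

For $j=1,2,3$, consider the real free profile
\[
\Phi_j=(u_j,v_j)=\big(\sin\zeta_v(\omega_j)\,\sin(\zeta_u(\omega_j)x),\ \sin\zeta_u(\omega_j)\,\sin(\zeta_v(\omega_j)x)\big).
\]
The functionals $B_0,B_1,B_2$ vanish on it, and $B_3\Phi_j=O(k)$. Lemma \ref{bvp}(i) gives a free profile $\widetilde\Phi_j$ of frequency $-\omega_j$ and size $O(1)$ with the same four boundary values. Taking its real part, we may assume that it is real. Write $G=g_1g_2\bar g_3$ with $g_j\in C_c^\infty(0,T)$, for instance with $g_1=G$ and $g_2=g_3$ a cutoff function. Take
\[
P=k^{2/3}\sum_{j=1}^3\big(g_je^{-i\omega_jt}\Phi_j+\bar g_je^{i\omega_jt}\widetilde\Phi_j\big),\qquad A=k^{2/3}.
\]
Then $B_0P=B_1P=B_2P=0$, and $B_3P$ is real.

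The frequency of each term of $P^\sharp$ or $W$ is, as a polynomial in $k$, either zero or an element of $\mc T$. For the terms with frequency $\tau\in\mc T$ we cancel all four boundary values by Lemma \ref{bvp}(i). By \eqref{W}, this takes free waves of size
\[
O\big(k^{-1/3}+k^{1/3}|\tau|^{-1/2}\big)=O(k^{-1/6}).
\]
The terms of $N(P)$ with zero frequency add up to $\sum_j|g_j|^2f_j(x)$, with real $f_j$. Complex conjugation permutes the exponential terms of $f_j$ and conjugates their divisors $D$. Hence the corresponding part $W_0$ of $W$ is real. We cancel the values of $B_0,B_1,B_2$ on $W_0$ by Lemma \ref{bvp}(i) at frequency $0$, with $d_3=0$. This takes waves of size $O(k^{-2/3})$.

We have now defined $Y$. The resulting $Z_k$ lies in $\mc Z$, satisfies $B_0Z_k=0$, and $B_3Z_k=B_3P+B_3W_0$ is real. By Lemma \ref{approx}, $(Z_k)$ is transparent and $\mc R(Z_k)=2N(P,W)+o(1)$ in $X'$.

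\step3{The cubic interaction.}

The function
\[
2N(P,W)=\big(\overline{P^u}W^v+\overline{W^u}P^v,\ 2a_0P^uW^u\big)
\]
is a sum of a fixed number of terms $H(t)e^{-i\tau t}E(x)$. Here $H\in C_c^\infty(0,T)$ is fixed and $\tau\in\mc T\cup\{0\}$. The factor $E$ is a multiple of a product of three exponentials, placed in one of the two components. It is uniformly bounded because $A^3k^{-2}=1$. Moreover
\[
\|He^{-i\tau t}E\|_{X'}^2\lesssim\sum_n\jb{\lambda_n-\tau}^{-4/5}|E_n|^2 .
\]
If $\tau\in\mc T$, this tends to zero because $\dist(\tau,\{\lambda_n\})\to\infty$. If $\tau=0$, it tends to zero whenever $E\to0$ weakly in $L^2$. That is the case when $E$ has a factor coming from some $\widetilde\Phi_j$, since this factor is $e^{-\varkappa x}$ or $e^{-\varkappa(1-x)}$ with $\varkappa\asymp k$. It is also the case when $E$ is a pure oscillation whose wave number tends to infinity.

We are left with terms of zero frequency built from $\Phi_1,\Phi_2,\Phi_3$. Each has two unconjugated factors and one conjugated factor. Its frequency vanishes only if the first two have indices $\{j,l\}=\{1,2\}$ and the third has index $3$. Then $H=G$, and the wave number is $\ell_uk\,m+O(1)$, with $m$ as follows:
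\[
\begin{array}{c|c|c}
\text{origin}&\text{factors (those of $W$ in brackets)}&m\\ \hline
\overline{P^u}W^v&\bar u_3\,[u_ju_l]&\pm m_j\pm m_l\pm m_3\\
\overline{W^u}P^v&\overline{[\bar u_jv_3]}\,v_l&\pm m_j\pm rm_l\pm rm_3\\
P^uW^u&u_l\,[\bar u_3v_j]&\pm rm_j\pm m_l\pm m_3
\end{array}
\]
The $m_j$ are the sides of a right triangle and $r>1$. So $m\ne0$ in the first row. In the second row $m=0$ requires $m_j=r(m_3-m_l)$, and in the third it requires $rm_j=m_3+m_l$. Since $m_j^2=m_3^2-m_l^2$, these two conditions are equivalent, and they hold exactly when $m_j=2r$. Thus $(j,l)=(1,2)$ always contributes, and $(j,l)=(2,1)$ contributes only when $m_1=m_2$.

Take $(j,l)=(1,2)$. The part of $\sin y_1\sin y_2\sin y_3$ with phases $\pm(y_1+y_2-y_3)$ is $\frac14\sin(y_1+y_2-y_3)$. In the second row the surviving wave number is
\[
\zeta_u(\omega_1)+\zeta_v(\omega_2)-\zeta_v(\omega_3)\to-\ell_um_3\xi .
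\]
The term of $W$ involved has frequency $\omega_2$ and $\zeta^2\sim\ell_v^2\omega_2$, so $D\sim(\kappa-1)m_2^2k^2$. In the third row the surviving wave number is
\[
\zeta_u(\omega_2)+\zeta_u(\omega_3)-\zeta_v(\omega_1)\to-\ell_vm_3\xi .
\]
The term of $W$ involved has frequency $-\omega_2$ and $\zeta^2\sim\ell_u^2\omega_2$, so $D\sim2m_2^2k^2$. When $m_1=m_2$, the contribution of $(j,l)=(2,1)$ is obtained by exchanging the indices $1$ and $2$, which reverses the sign of both limits.

Put $s_j^w=\sin(\ell_wk_j)$. Let $\epsilon=1$ if $m_1=m_2$ and $\epsilon=0$ otherwise. We have shown that, in $X'$,
\begin{equation}\label{limit}
\mc R(Z_k)=-\frac{G(t)}{4m_2^2}\Big(\frac{c_u(k)}{\kappa-1}\sin(\ell_um_3\xi x),\ a_0\,c_v(k)\sin(\ell_vm_3\xi x)\Big)+o(1),
\end{equation}
where
\[
c_u(k)=(s_1^vs_2^u-\epsilon s_2^vs_1^u)\,s_3^u,\qquad c_v(k)=(s_1^us_2^v-\epsilon s_2^us_1^v)\,s_3^v .
\]

\step4{Density.}

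The functions $c_u,c_v$ are real trigonometric polynomials in $k$, not necessarily periodic. Their highest frequencies are, respectively,
\[
\ell_vm_1+\ell_u(m_2+m_3)=4r^2\ell_u\qquad\text{and}\qquad\ell_um_1+\ell_v(m_2+m_3)=2r(1+r^2)\ell_u .
\]
This is clear if $\epsilon=0$. If $\epsilon=1$, the leading coefficients are nonzero multiples of $\sin((\ell_v-\ell_u)m_1\xi)$, which does not vanish for $0<\xi<\xi_0$. The two frequencies differ because $r\ne1$. Hence $c_u$ and $c_v$ are linearly independent.

Let $\mc C_\xi\subset\mathbb R^2$ be the set of limits of $(c_u(k),c_v(k))$ along sequences $k\to\infty$ that stay in some $\mc K_\eta$. A nontrivial real linear combination of $c_u$ and $c_v$ is bounded and has positive mean square. So its modulus exceeds a fixed positive number on a fixed positive proportion of $[K,2K]$, for all large $K$. By \eqref{dens}, this portion meets $\mc K_\eta$ if $\eta$ is small. Therefore no nonzero linear form vanishes on $\mc C_\xi$, and $\mc C_\xi$ spans $\mathbb R^2$.

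Let $\mc F$ be the set of functions of $x$ that multiply $G(t)$ in \eqref{limit}, with $(c_u(k),c_v(k))$ replaced by a point of $\mc C_\xi$, and with $0<\xi<\xi_0$. Each $f\in\mc F$ has the stated property. Since $a_0\ne0$, the span of $\mc F$ contains $(\sin(yx),0)$ and $(0,\sin(yx))$ for all small $y>0$. If $\varphi\in L^2(\Omega)$ is orthogonal to these sines, then its sine transform is an entire function that vanishes on an interval, so $\varphi=0$. Thus the span of $\mc F$ is dense.
\end{proof}

\begin{proof}[Proof of Theorem \ref{force}]
We add approximate solutions one at a time, using
\begin{equation}\label{add}
\mc R(Z+Z')=\mc R(Z)+\mc R(Z')+2N(Z,Z'),\qquad F_{Z+Z'}=F_Z+F_{Z'}+2N(Z,Z').
\end{equation}
If $Z$ has been fixed and $Z'$ is taken far enough along a transparent sequence, then $[Z']$ and $\|N(Z,Z')\|_{X'}$ are as small as we wish.

Finite sums of functions $G(t)f(x)$, with $G\in C_c^\infty(0,T)$ and $f\in\mc F$, are dense in $X'$. So Lemma \ref{bulk} and \eqref{add} give $Z^0\in\mc Z$ such that $B_0Z^0=0$, the function $G_0:=B_3Z^0\in C_c^\infty(0,T)$ is real, and
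\[
[Z^0]+\|F_{Z^0}+G_0\delta-F\|_{X'}=[Z^0]+\|\mc R(Z^0)-F\|_{X'}<\varepsilon/3 .
\]
It remains to produce the point force $G_0\delta$. Let $\chi\in C_c^\infty(0,T)$ be real and equal to $1$ on the support of $G_0$. Then
\[
G_0=c_+g_+^2+c_-g_-^2,\qquad g_\pm=|c_\pm|^{-1/2}(\chi\pm G_0/4).
\]
Let $J\ge1$ be an integer. Apply Lemma \ref{point} $J$ times with the sign $+$ and $g=g_+/\sqrt J$, and $J$ times with the sign $-$ and $g=g_-/\sqrt J$. By \eqref{add}, we can choose successively $Z^1,\dots,Z^{2J}$, with parameters $k=K_1,\dots,K_{2J}$ such that $K_{j+1}\ge2K_j$ and \eqref{hk} holds, in such a way that $Z=\sum_{j=0}^{2J}Z^j$ satisfies
\[
[Z]+\|F_Z-F\|_{X'}<2\varepsilon/3 .
\]
The control $h=B_0Z$ is real. By \eqref{hk},
\[
|h(t)-h(t')|\le\frac C{\sqrt J}\sum_j\min\big(K_j^{-1/2},\,K_j^{3/2}|t-t'|\big)\le\frac{C'}{\sqrt J}\,|t-t'|^{1/4}.
\]
Here we split the sum at $K_j=|t-t'|^{-1/2}$ and bounded both parts by geometric series. The constant $C'$ depends on $g_\pm$ but not on $J$. Since $h(0)=0$, a large $J$ gives $\|h\|_{C^{1/4}}<\varepsilon/3$.
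\end{proof}

\subsection{Local controllability and proof of Theorem \ref{main}}
To reach the target exactly we need a local result, which follows from the moment method.

\begin{proposition}\label{local}
For each $T>0$ there are $\eta_0,C>0$ such that each $U_0$ with $\|U_0\|_{\mc H^0}\le\eta_0$ is steered to $0$ in time $T$ by a real control $h\in H^{1/2}(0,T)$, compactly supported in $(0,T)$, with
\[
\|h\|_{C^{1/4}}+\|U\|_{C([0,T];\mc H^0)}\le C\|U_0\|_{\mc H^0}.
\]
\end{proposition}

\begin{proof}
We use Haraux's form of Ingham's inequality \cite{Haraux}: if $(\tau_j)_{j\in\mathbb Z}$ is strictly increasing and $\tau_{j+1}-\tau_j\to\infty$ as $|j|\to\infty$, then $\int_I|\sum d_je^{i\tau_jt}|^2dt\asymp\sum|d_j|^2$ on every bounded interval $I$ of positive length. By Lemma \ref{spec}, this applies to the family $\{\pm\lambda_n\}$.

Fix a nonzero $\chi\in C_c^\infty(0,T)$ with $\chi\ge0$. For $c\in\ell^2$ put
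\[
h_c=\chi f_c,\qquad f_c(t)=2\re\sum_nc_n\beta_n^{-1}e^{-i\lambda_nt}.
\]
The upper inequality gives $\|\chi\sum d_ne^{-i\lambda_nt}\|_{H^j}\lesssim\|(\lambda_n^jd_n)\|_{\ell^2}$ for $j=0,1$. By interpolation, $\|h_c\|_{H^{1/2}}\lesssim\|c\|_{\ell^2}$. By the Cauchy--Schwarz inequality,
\[
\sum_n|c_n|n^{-1}\lesssim\|c\|_{\ell^2},\qquad\sum_n|c_n|n^{-1}\min(1,n^2|t-t'|)\lesssim\|c\|_{\ell^2}|t-t'|^{1/4}.
\]
So also $\|h_c\|_{C^{1/4}}\lesssim\|c\|_{\ell^2}$.

By Proposition \ref{wp}(i) with $s=0$, the map $(U_0,c)\mapsto U(T)\in\mc H^0$ is $C^1$ near $(0,0)$. By \eqref{modal}, its derivative with respect to $c$ at $(0,0)$ has coefficients $ie^{-i\lambda_mT}(\mc Gc)_m$, where
\[
(\mc Gc)_m=\beta_m\int_0^Th_ce^{i\lambda_mt}dt=\sum_n\frac{\beta_m}{\beta_n}\int_0^T\chi\,\big(c_ne^{i(\lambda_m-\lambda_n)t}+\bar c_ne^{i(\lambda_m+\lambda_n)t}\big)dt .
\]
The Fourier transform of $\chi$ decays rapidly, and $|\lambda_m-\lambda_n|\gtrsim m+n$ for $m\ne n$. Hence $\mc G$ is $\int\chi$ times the identity plus a compact real-linear operator on $\ell^2$. If $\mc Gc=0$, the real function $h_c$ is orthogonal to all $e^{\pm i\lambda_mt}$. Then $\int\chi f_c^2=0$, and the lower inequality gives $c=0$. So $\mc G$ is invertible by the Fredholm alternative, and the implicit function theorem completes the proof.
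\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Uniqueness follows from Proposition \ref{wp}(ii). We construct the control in two steps.

\step1{Approximate null controllability.}

We claim that, for all $T$, $U_0$, $\Gamma$ and $\varepsilon'>0$, there are a real $h\in C_c^\infty(0,T)$ and a solution $U$ with $U(0)=U_0$ such that
\begin{equation}\label{appr}
\|h\|_{C^{1/4}}+\|U(T)\|_{\mc H^0}+\|U-\Gamma\|_{L^2(0,T;\mc H^{-1})}<\varepsilon'.
\end{equation}
Let
\[
S=\chi(t)e^{-it\mc L}U_0+\sum_{n\le n_0}f_n(t)e_n ,
\]
where $\chi$ is a smooth cutoff supported near $0$ with $\chi(0)=1$, and $f_n\in C_c^\infty(0,T)$. We can choose these so that $\|S-\Gamma\|_{L^2(0,T;\mc H^{-1})}<\varepsilon'/2$. We have $S\in X$, $S(0)=U_0$ and $S(T)=0$. By Lemma \ref{key}(i), $F:=-(iS_t-\mc LS+N(S))$ belongs to $X'$. Thus $S$ solves \eqref{eqV} on $[0,T]$ for the triple $(U_0,0,F)$.

By Theorem \ref{force} there are $Z_j\in\mc Z$, with $B_0Z_j$ real, such that $\|B_0Z_j\|_{C^{1/4}}\to0$, $[Z_j]\to0$ and $F_{Z_j}\to F$ in $X'$. The triples $(U_0,2N(Z_j,\cdot),F_{Z_j})$ converge to $(U_0,0,F)$. By Proposition \ref{forced}, for large $j$ the corresponding solutions $S_j$ of \eqref{eqS} exist on $[0,T]$, and $S_j\to S$ in $C([0,T];\mc H^0)$. So $U=Z_j+S_j$ and $h=B_0Z_j$ satisfy \eqref{appr} for large $j$.

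\step2{Exact controllability.}

Choose $t_1\in(0,T/2)$ with $\|\Gamma\|_{L^2(t_1,T/2;\mc H^{-1})}<\varepsilon/4$. Apply Step 1 on $[0,t_1]$ and then Proposition \ref{local} on $[t_1,T/2]$. If $\varepsilon'$ is small enough, this steers $U_0$ to $0$ at time $T/2$, with $\|h\|_{C^{1/4}}<\varepsilon/2$ and $\|U-\Gamma\|_{L^2(0,T/2;\mc H^{-1})}<\varepsilon/2$.

The equations \eqref{modal} are invariant under $(U(t),h(t))\mapsto(\overline{U(T-t)},\overline{h(T-t)})$. Apply the same argument to the state $\overline{U_T}$ and the path $\overline{\Gamma(T-t)}$, and reverse time. This steers $0$ to $U_T$ on $[T/2,T]$ with the same bounds. The controls vanish near the ends of their intervals, so the concatenation has all the required properties.
\end{proof}

\section{Optimality of the exponent}\label{sec3}

\begin{proof}[Proof of Theorem \ref{sharp}]
We may assume $\rho\le1/2$. Suppose that controls $h_j\to0$ in $H^\rho(0,T)$ steer $U_0$ to $U_T$, and let $U^j$ be the corresponding solutions. Take the admissible pair $(s,b)$ of Proposition \ref{wp}(ii). Then $U^*\in X^{s,b}$, $U^j\in\mc Dh_j+X^{s,b}$, and $h_j\to0$ in $H^{(1+s)/2}(0,T)$. By Proposition \ref{wp}(i), $U_T=U^j(T)\to U^*(T)$ in $\mc H^s$, a contradiction. The statement for $C^\rho$ follows from the embedding $C^\rho\subset H^{\rho'}$ with $1/4<\rho'<\rho$.
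\end{proof}

\begin{remark}
If $s<-1/2$, then $C^{1/4}\subset H^{(1+s)/2}$. By Theorem \ref{main}, there are controls tending to zero in $H^{(1+s)/2}$ that steer $0$ to a fixed nonzero state. So the solution map is discontinuous at the origin, and the bound $s>-1/2$ in Proposition \ref{wp} is optimal except possibly for the endpoint.
\end{remark}

\section{Final comments and open problems}\label{sec4}

Under \eqref{hyp}, neither a short time nor a bound on the amplitude of the control restricts the $L^2$ states that \eqref{sys}--\eqref{con} can reach. We leave the following questions open.
\begin{itemize}
\item The assumption $\kappa>2$ is used in \eqref{div} and in Lemma \ref{key}. For $0<\kappa\le2$, three-wave resonances may destabilize the large waves, and we do not know whether Theorem \ref{main} holds. Dispersions of opposite signs are not treated either.
\item In the Sobolev scale, the cost vanishes in $H^\rho$ for $\rho<1/4$ and not for $\rho>1/4$. The case $\rho=1/4$ is not decided here. Spreading the control over $J$ scales lowers its $C^{1/4}$ norm but not its $H^{1/4}$ norm.
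\item Our controls are open-loop. We do not know whether a stationary feedback law of small amplitude can stabilize the nonlinear system globally at any prescribed rate.
\end{itemize}

\appendix
\section{Auxiliary results}\label{appA}

\subsection{Spectral results}

\begin{proof}[Proof of Lemma \ref{spec}]
If one component of an eigenfunction has zero derivative at $x=0$, then that component vanishes. The other one then has zero Cauchy data at $x=1$ and vanishes too. So the eigenvalues are simple and $\beta_n\ne0$.

Let $\omega=\mu^2$ be large and $\zeta_w=\zeta_w(\mu^2)$. For $\phi=(p\sin\zeta_ux,\,q\sin\zeta_vx)$, the map $(p,q)\mapsto(B_2\phi,\mu^{-1}B_3\phi)$ has bounded entries and determinant
\[
\Delta(\mu)=\mu^{-1}\big(\nu_u\zeta_u\cos\zeta_u\sin\zeta_v+\nu_v\zeta_v\sin\zeta_u\cos\zeta_v+\alpha\sin\zeta_u\sin\zeta_v\big).
\]
The large $\mu_n$ are the large zeros of $\Delta$. Put $\ell=\ell_u+\ell_v$, $\vartheta=(\ell_v-\ell_u)/\ell\in(0,1)$ and
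\[
\Delta_0(\mu)=\frac{\cos\ell_u\mu\,\sin\ell_v\mu}{\ell_u}+\frac{\sin\ell_u\mu\,\cos\ell_v\mu}{\ell_v}=\frac{\ell}{2\ell_u\ell_v}\big(\sin\ell\mu+\vartheta\sin\vartheta\ell\mu\big).
\]
Then $\Delta-\Delta_0$ and its derivative are $O(1/\mu)$. The vector $(\sin y,\cos y)+\vartheta(\sin\vartheta y,\vartheta\cos\vartheta y)$ has length at least $1-\vartheta$. Hence, for large $\mu$,
\begin{equation}\label{Delta}
|\Delta|+|\Delta'|\ge c>0,\qquad|\Delta'|\le C .
\end{equation}
Between two zeros there is a critical point, where $|\Delta|\ge c$, so the zeros are separated. Also $\Delta$ changes sign between consecutive extrema of $\sin\ell\mu$. Thus $\mu_n\asymp n$.

For an eigenfunction, the conditions at $x=1$ read
\[
p\sin\zeta_u=q\sin\zeta_v,\qquad \ell_u^{-1}p\cos\zeta_u+\ell_v^{-1}q\cos\zeta_v=O\big((|p|+|q|)/\mu\big).
\]
They imply $|p|\asymp|q|$. With the normalization of $e_n$, this proves (i).

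For (ii), the Wronskian identity gives
\[
(\zeta_v^2-\zeta_u^2)\int_\Omega e_n^ue_n^v\,dx=e_n^u(1)\big((e_n^u)'(1)-(e_n^v)'(1)\big).
\]
Since $B_3e_n=0$, we have $(e_n^v)'(1)=-\kappa(e_n^u)'(1)+O(1)$. Therefore
\[
\mu_n\int_\Omega e_n^ue_n^v\,dx=\frac{\kappa+1}{2\ell_u(\kappa-1)}\,p_n^2\sin(2\ell_u\mu_n)+O(1/n).
\]
It suffices to show that $\sin(2\ell_u\mu_n)$ has limit points of both signs. The function $\Delta_0$ is positive for small $\mu>0$. It is negative at $\min(\pi/\ell_v,\pi/(2\ell_u))$, because $\ell_v>\ell_u$. So it has a zero $\mu_*\in(0,\pi/(2\ell_u))$, and $\sin(2\ell_u\mu_*)>0$. The function $\Delta_0$ is odd and its zeros are simple, so it changes sign at $\mu_*$ and at $-\mu_*$. By Dirichlet's approximation theorem there are $R_j\to\infty$ with $e^{i\ell_uR_j}\to1$ and $e^{i\ell_vR_j}\to1$. Then $\Delta(R_j+\cdot)\to\Delta_0$ locally uniformly, so $\Delta$ has zeros $R_j\pm\mu_*+o(1)$. Along them $\sin(2\ell_u\mu_n)\to\pm\sin(2\ell_u\mu_*)$.
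\end{proof}

\begin{proof}[Proof of Lemma \ref{bvp}]
(i) Let $\omega=\mu^2$ be large. If $|\Delta(\mu)|<c/2$, then by \eqref{Delta} there is a zero of $\Delta$ within distance $2|\Delta(\mu)|/c$ of $\mu$. So the hypothesis gives $|\Delta(\mu)|\ge\frac c2\min(1,\eta)$. Write each $\phi^w$ as a combination of $\cos\zeta_wx$ and $\sin\zeta_wx$. The cosine coefficients are given by $d_0,d_1$. The sine coefficients solve a system with bounded entries, determinant $\Delta(\mu)$ and right-hand side $O(|d|_\omega)$.

For $\omega\le0$, consider the map that sends $(p_u,p_v,q_u,q_v)$ to $(\phi^u(0),\phi^v(0),B_2\phi,\jb\omega^{-1/2}B_3\phi)$. It is invertible, since $\omega$ is not an eigenvalue, and it is continuous in $\omega$. As $\omega\to-\infty$ it converges to the invertible map with values $(p_u,\,p_v,\,q_u-q_v,\,q_u/\ell_u+q_v/\ell_v)$. So its inverse is uniformly bounded.

(ii) Take $d_1\cos\zeta_wx$ as the uncontrolled component. The conditions on $B_2$ and $B_3$ then prescribe the value and the derivative of the other component at $x=1$. These are $O(|d|_\omega)$ and $O(\sqrt\omega\,|d|_\omega)$, which gives the bound.
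\end{proof}

\subsection{Well-posedness results}
We use Lemma \ref{key}, whose proof in Appendix \ref{appB} relies only on Lemma \ref{spec}. We also use that indicator functions of intervals are uniformly bounded multipliers on $H^b(\mathbb R)$ for $|b|<1/2$, see \cite{Strichartz}.

\begin{proof}[Proof of Proposition \ref{forced}]
Let $I=[t_0,t_1]\subset[0,T]$. The solution of $iV_t-\mc LV+F=0$ on $I$ satisfies, for some $\epsilon_0>0$,
\begin{equation}\label{lin}
\|V\|_{C(I;\mc H^s)}+|I|^{-\epsilon_0}\|1_IV\|_{X^{s,b}}\lesssim\|V(t_0)\|_{\mc H^s}+\|1_IF\|_{X^{s,-b}} .
\end{equation}
This is checked mode by mode. A primitive $f$ of an element of $H^{-b}$ lies in $H^{1-b}(0,T)\subset C([0,T])$. The bound $\|1_If\|_{H^b}\lesssim|I|^{\epsilon_0}\|f\|_{H^{1-b}(0,T)}$ follows by interpolation between $L^2$ and $H^{b'}$, where $b<b'<1/2$.

By \eqref{lin} and Lemma \ref{key}(i), a contraction argument gives existence on a short interval. The same argument shows that, for $\widetilde{\mc A}\in\mc M$, the linear Cauchy problem for $iV_t-\mc LV+\widetilde{\mc A}V+F=0$ is uniquely solvable on all of $[0,T]$, because the time step depends only on $\|\widetilde{\mc A}\|$. The difference of two solutions $V,V'$ of \eqref{eqV} solves such a problem with zero data and $\widetilde{\mc A}=\mc A+N(V+V',\cdot)$. This gives uniqueness.

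Let $\mc I(V_0,F)$ be the solution operator in \eqref{lin} for $I=[0,T]$. Equation \eqref{eqV} reads
\[
V-\mc I(V_0,N(V)+\mc AV+F)=0 .
\]
The left-hand side is a smooth function of $(V,V_0,\mc A,F)$ with values in $X^{s,b}$. Its derivative in $V$ is $V'\mapsto V'-\mc I(0,\widetilde{\mc A}V')$, with $\widetilde{\mc A}=\mc A+2N(V,\cdot)$. This map is bijective. Indeed, $V'$ is sent to $G$ exactly when $V'-G$ solves the linear problem above with zero initial value and force $\widetilde{\mc A}G$. The implicit function theorem and \eqref{lin} give the remaining claims.
\end{proof}

\begin{proof}[Proof of Proposition \ref{wp}]
Extend $h$ to $\mathbb R$ by a fixed bounded extension operator. For $M=1,2,4,\dots$, let $h_M$ be the part of $h$ with Fourier support in $\{M^2\le\jb\tau<4M^2\}$. Let $\psi_M$ be the free profile of frequency $-M^2$ with boundary data $(1,0,0,0)$. By Lemma \ref{bvp}(i) and \eqref{green},
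\[
\|\psi_M\|_{W^{1,1}}\lesssim1,\qquad\|\psi_M\|_{L^2}\lesssim M^{-1/2},\qquad(\psi_M)_n=\frac{\beta_n}{\lambda_n+M^2}.
\]
Set $\mc Dh=\sum_Mh_M(t)\psi_M(x)$. Bernstein's inequality gives $\|h_M\|_{L^4}+M^{-1/2}\|h_M\|_{L^\infty}\lesssim M^{1/2-2\rho}\|h\|_{H^\rho}$. So, for $\rho>1/4$,
\begin{equation}\label{lift}
\|\mc Dh\|_{L^4(0,T;W^{1,1})}+\|\mc Dh\|_{C([0,T];\mc H^0)}\lesssim\|h\|_{H^\rho}.
\end{equation}

(i) Let $\rho=(1+s)/2$. For $U=\mc Dh+V$, the system \eqref{modal} becomes \eqref{eqV} with
\[
V_0=U_0-(\mc Dh)(0),\qquad \mc A=2N(\mc Dh,\cdot),\qquad F=N(\mc Dh)+\mc Eh,
\]
where
\[
(\mc Eh)_n=\sum_M\frac{\beta_n}{\lambda_n+M^2}\,(ih_M'+M^2h_M).
\]
The Fourier transform of $n^s(\mc Eh)_n$ is bounded by a constant times
\[
\frac{n^{1+s}\jb\tau}{n^2+\jb\tau}\,|\hat h(\tau)|\le\jb\tau^{\rho}|\hat h(\tau)| .
\]
By \eqref{sums}, after restriction to $[0,T]$ we get $\|\mc Eh\|_{X^{s,-b}}\lesssim\|h\|_{H^\rho}$. By \eqref{lift}, $N(\mc Dh)\in[L^2(Q_T)]^2$.

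Since $[H_0^1]^2\subset\mc H^1\subset[H^1]^2$, interpolation and duality give $\mc H^s=[H^s(\Omega)]^2$ for $|s|<1/2$. A function $\psi\in W^{1,1}(\Omega)$ equals $\psi(0)+\int_0^1\psi'(y)1_{(y,1)}\,dy$, so it is a multiplier on $H^s(\Omega)$. Also $X^{s,b}\subset L^4(0,T;\mc H^s)$, because $b>1/4$. By \eqref{lift}, $\mc A$ maps $X^{s,b}$ into $L^2(0,T;\mc H^s)\subset X^{s,-b}$ with norm $O(\|h\|_{H^\rho})$. Thus $(V_0,\mc A,F)$ is a smooth function of $(U_0,h)$, and Proposition \ref{forced} applies.

(ii) Let $s_0=2\rho-1>-1/2$. Choose an admissible pair $(s,b)$ with $-1/2<s<(2s_0-1)/4$. Then $s<s_0$, and $(s_0,b)$ is admissible too. Let $U$ be a solution, and let $\widetilde U$ solve $i\widetilde U_t-\mc L\widetilde U+N(U)=0$, $\widetilde U(0)=0$, mode by mode. The function $U-\mc Dh-\widetilde U$ solves the linear equation with force $\mc Eh$, so it lies in $X^{s_0,b}$ by \eqref{lin}. In particular $\widetilde U\in X^{s_0,0}$.

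The coefficients $N(U)_n$ are bounded uniformly in $t$ and $n$. So the functions $f_n=e^{i\lambda_nt}\widetilde U_n$ are bounded in $H^1(0,T)$, and by interpolation $\|1_{[0,T]}f_n\|_{H^b}^2\lesssim\|f_n\|_{L^2(0,T)}$. Therefore
\[
\|\widetilde U\|_{X^{s,b}}^2\lesssim\sum_nn^{2s}\|f_n\|_{L^2(0,T)}\le\Big(\sum_nn^{4s-2s_0}\Big)^{1/2}\|\widetilde U\|_{X^{s_0,0}}<\infty .
\]
Hence $U\in\mc Dh+X^{s,b}$.
\end{proof}

\section{Key lemma}\label{appB}

\begin{proof}[Proof of Lemma \ref{key}]
Let $1/4<b<1/2$.

\step1{Three profiles.}

Let $\phi_1,\phi_2,\phi_3$ be profiles of size $O(1)$ and frequencies $\omega_1,\omega_2,\omega_3$. Put
\begin{gather*}
M=\max_j\jb{\omega_j}^{1/2},\qquad\Lambda=\omega_1+\omega_2-\omega_3,\qquad I=\int_\Omega\phi_1^u\phi_2^u\overline{\phi_3^v}\,dx,\\
\Xi=\min_{\pm,\pm}\big|\re\big(\zeta_v(\omega_3)\pm\zeta_u(\omega_1)\pm\zeta_u(\omega_2)\big)\big| .
\end{gather*}
We claim that
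\begin{equation}\label{kernel}
\mathsf K:=\jb\Lambda^{-b}|I|\lesssim M^{-2b}\jb\Xi^{-1}+M^{-1}\jb\Lambda^{-b}.
\end{equation}
When $\zeta$ is imaginary, $e^{i\zeta x}$ and $e^{i\zeta(1-x)}$ are bounded by $1$ and have total variation at most $1$. One integration by parts in the remaining oscillatory factor therefore gives $|I|\lesssim\jb\Xi^{-1}$. Fix a small $\epsilon_1>0$. The claim follows if $M$ is bounded or if $|\Lambda|\ge\epsilon_1M^2$. It also follows if some $\omega_j\le-\epsilon_1M^2$, since then $\|\phi_j\|_{L^1}\lesssim1/M$.

In the remaining case, the positive parts $\omega_j^+$ satisfy $|\omega_1^++\omega_2^+-\omega_3^+|\le4\epsilon_1M^2$, and the largest of them is at least $M^2/2$. Hence $\omega_3^+\ge M^2/4$. As $\re\zeta_w(\omega)=\ell_w\sqrt{\omega^+}+O(1)$ and $\ell_v>\sqrt2\,\ell_u$, we get
\[
\Xi\ge\ell_v\sqrt{\omega_3^+}-\ell_u\sqrt{2(\omega_3^++4\epsilon_1M^2)}-C\gtrsim M
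\]
if $\epsilon_1$ is small enough. So $|I|\lesssim1/M$, and \eqref{kernel} is proved.

Now fix any two of the three profiles, and let the remaining one be $e_n$, with frequency $\lambda_n$. Let $R\ge1$. If $M<2R$, then $n\lesssim R$. Since the $\mu_n$ are separated, $\sum_{n\lesssim R}\jb\Xi^{-1}\lesssim\log2R$. With \eqref{sums} and \eqref{kernel}, this gives
\begin{equation}\label{row}
\sum_{n:\ R\le M<2R}\mathsf K\lesssim R^{-2b}\log2R,
\end{equation}
uniformly in the two fixed profiles and their frequencies.

\step2{The time integral.}

We have
\begin{equation}\label{time}
\Big|\int_{\mathbb R}f_1f_2\bar f_3\,e^{-i\Lambda t}dt\Big|\lesssim\jb\Lambda^{-b}\prod_{j=1}^3\|f_j\|_{H^b}.
\end{equation}
Indeed, on the Fourier side the frequencies $\tau_j$ of the $f_j$ satisfy $\jb\Lambda^b\lesssim\sum_j\jb{\tau_j}^b$. Replace each $\hat f_j$ by its modulus. Then estimate the factor that carries the weight in $L^2$ and the other two in $L^4$, using $H^b\subset L^4$.

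Pair $N(U,V)$ with a test function $\Theta\in X^{-s,b}$. Up to constants and complex conjugation, the result is a sum of three integrals of the form $\iint_{Q_T}A_1^uA_2^u\overline{A_3^v}$, where $(A_1,A_2,A_3)$ is a permutation of $(U,V,\Theta)$. If $A_j=f_j(t)e^{-i\omega_jt}\phi_j$, then by \eqref{time} such an integral is bounded by $C\,\mathsf K\prod_j\|f_j\|_{H^b}$.

\step3{Summation.}

For (i), expand $U,V,\Theta$ in eigenfunctions, first with finitely many terms. Consider the triples of indices with $R\le M<2R$, where $R$ is dyadic. All their indices are $O(R)$. Fix the index of $\Theta$. By \eqref{row} and Schur's test, the matrix $\mathsf K$ in the other two indices has norm $O(R^{-2b}\log2R)$ on $\ell^2$. Passing from the $X^{0,b}$ norms of the truncations of $U$ and $V$ to their $X^{s,b}$ norms costs $R^{2|s|}$. Finally,
\[
\sum_{n\lesssim R}\|e^{i\lambda_nt}\Theta_n\|_{H^b}\lesssim R^{1/2-|s|}\|\Theta\|_{X^{-s,b}} .
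\]
The total factor is $R^{1/2+|s|-2b}\log2R$. It is summable over dyadic $R$ because $(s,b)$ is admissible. So $N$ extends by density and satisfies (i). If $U$ and $V$ are also in $L^2(Q_T)$, the extension agrees with the pointwise product, because the spectral truncations converge in both norms.

For (ii), take $s=0$ and $b=2/5$. The wave $P$ is a single term, and only dyadic $R\gtrsim\jb\omega^{1/2}$ occur. For $N(P,V)$, apply \eqref{row} and Schur's test in the indices of $V$ and $\Theta$. For $N(P,P')$, apply \eqref{row} in the index of $\Theta$. In both cases the resulting factor is
\[
\sum_{R\gtrsim\jb\omega^{1/2}}R^{-4/5}\log2R\lesssim\jb\omega^{-3/8}.
\]
Lastly, a profile $\phi$ of size at most $1$ satisfies $\sup_x|\int_0^x\phi^w|\lesssim\jb\omega^{-1/2}$. An integration by parts against a function in $\mc H^1\subset[H^1(\Omega)]^2$ then gives $\|\phi\|_{\mc H^{-1}}\lesssim\jb\omega^{-1/2}$.
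\end{proof}

\end{document}
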